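# Closed Convex Factorizing Credal Sets on Finite Spaces: A Short Proof that They Contain the Strong Extension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cozman and de Campos proved that, for finitely many variables with finitely many values, a closed convex credal set that is factorizing contains the strong extension of its marginals. We give a short proof of this theorem, under the same hypotheses. A first-order expansion turns the product rule for lower expectations into a sum rule. The sum rule provides a joint distribution in the credal set with any prescribed extreme points as marginals, and that distribution has to be their product. Exposed points and approximation of extreme points are not needed. We also show by example that the theorem fails if factorization is assumed only for non-negative functions.

*Key words:* Credal sets, lower expectations, Kuznetsov independence, strong extension, external additivity.

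## 1. Introduction

When uncertainty is described by a set of probability distributions, independence can be expressed in several inequivalent ways [2, 9]. One may multiply distributions taken from the marginal sets and form the convex hull of the products, which gives the *strong extension*. Alternatively, one may follow Kuznetsov [5] and require the interval of expectations of a product of functions to be the product of their intervals. The *factorizing* condition of De Cooman, Miranda and Zaffalon [4] makes this requirement only when at most one factor takes negative values.

De Cooman et al. left open whether factorization implies *external additivity*, the corresponding rule for sums. Cozman and de Campos [3, Theorem 1] settled this by proving more: on finite spaces, a closed convex factorizing set contains the strong extension of its marginals. Their argument first establishes an identity for conditional lower expectations, and uses it to analyze the distributions that minimize the expectation of a product of positive functions. This yields the products of exposed points of the marginal sets. The other extreme points are reached through Straszewicz's density theorem and a perturbation estimate. External additivity comes last, as a corollary.

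For two variables, Montes et al. [7] quote from earlier work the related statement that factorizing models are exactly those between the independent natural extension and the strong product; see also Miranda and Zaffalon [6] on products of two variables. We have not been able to examine the proof behind that statement. Our comparison is therefore with [3], the only proof for $n$ variables known to us.

In this paper we prove external additivity *first*, by applying the product rule to functions close to the constant 1. All extreme points can then be treated at once, and the only results we import are the separation theorem and Minkowski's theorem. Two other ingredients are borrowed, although we prove both. The fact that factorization keeps conditional distributions inside the marginal sets is used in [3] and goes back to [4, Section 7]. The observation that an extreme marginal then forces a product is familiar from tensor products of convex sets; see Barnum et al. [1, Lemma 3]. Our contribution is to connect these ingredients through the sum rule.

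Section 2 fixes notation and Section 3 gives the proof. Section 4, on which the proof does not depend, examines the role of the hypothesis.

## 2. Background: Credal sets, factorization, convexity

Throughout, $X_1,\dots,X_n$ are variables with finitely many values, and $f_i$ denotes a real-valued function of $X_i$. We write $Y_i$ for the tuple of all variables other than $X_i$.

A *credal set* $K$ is a nonempty set of probability mass functions for $(X_1,\dots,X_n)$. We take $K$ to be closed and convex, hence compact. The marginal of $p\in K$ for $X_i$ is denoted by $p_i$. The *marginal credal set* $K_i=\{p_i:p\in K\}$ is also compact and convex. For any function $h$ of the variables, put

$$
\underline{E}[h]=\min_{p\in K}E_p[h],\qquad \overline{E}[h]=\max_{p\in K}E_p[h],\qquad \mathbb{E}[h]=\big[\underline{E}[h],\overline{E}[h]\big].
$$

The *strong extension* of $K_1,\dots,K_n$ is the convex hull of the products $\prod_i q_i(X_i)$ with $q_i\in K_i$.

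For intervals, let $I\boxtimes J=\{st:s\in I,\ t\in J\}$. The set $K$ is *Kuznetsov* if

$$
\mathbb{E}\Big[\prod_i f_i\Big]=\mathbb{E}[f_1]\boxtimes\cdots\boxtimes\mathbb{E}[f_n] \tag{1}
$$

for all $f_1,\dots,f_n$. It is *factorizing* if Expression (1) holds whenever at most one $f_i$ takes negative values. Intervals contained in $[0,\infty)$ are multiplied endpoint by endpoint, so a factorizing set satisfies

$$
\underline{E}\Big[\prod_i f_i\Big]=\prod_i\underline{E}[f_i] \tag{2}
$$

whenever at most one $f_i$ takes negative values and all $\underline{E}[f_i]$ are non-negative.

The set $K$ is *externally additive* if, for all $f_1,\dots,f_n$,

$$
\underline{E}\Big[\sum_i f_i\Big]=\sum_i\underline{E}[f_i]. \tag{3}
$$

Changing signs gives the same rule for upper expectations.

We use two textbook facts about a nonempty compact convex set $C\subset\mathbb{R}^d$ [8, Theorem 13.1 and Corollary 18.5.1].

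**Separation:** If $\ell(z)\ge\min_C\ell$ for every linear function $\ell$, then $z\in C$.

**Minkowski's theorem:** Each point of $C$ is a convex combination of extreme points of $C$.

## 3. Factorizing credal sets and strong extensions

**Theorem 1** (Cozman and de Campos [3]). *Let $K$ be a closed convex factorizing credal set for variables $X_1,\dots,X_n$ with finitely many values. Then the strong extension of $K_1,\dots,K_n$ is a subset of $K$.*

PROOF. We draw two consequences from Expression (2) and then combine them.

Part 1) *$K$ is externally additive.* Given $f_1,\dots,f_n$, the functions $1+tf_i$ are positive for small $t>0$. Hence

$$
\underline{E}\Big[\prod_i(1+tf_i)\Big]=\prod_i\big(1+t\,\underline{E}[f_i]\big).
$$

The product on the left is $1+t\sum_i f_i+O(t^2)$, uniformly over the finitely many values of the variables. Consequently,

$$
1+t\,\underline{E}\Big[\sum_i f_i\Big]=1+t\sum_i\underline{E}[f_i]+O(t^2).
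$$

Subtract 1, divide by $t$, and let $t\to0$ to obtain Expression (3).

Part 2) *For every $p\in K$, every $i$, and every value $y$ of $Y_i$,*

$$
p(X_i|y)\in K_i\qquad\text{whenever } p(y)>0. \tag{4}
$$

The indicator $I_y$ of $\{Y_i=y\}$ is a product of non-negative functions, one for each variable other than $X_i$. For any $f(X_i)$, the function $f-\underline{E}[f]$ has lower expectation zero. So Expression (2) gives

$$
p(y)\big(E_p[f|y]-\underline{E}[f]\big)\;\ge\;\underline{E}\big[(f-\underline{E}[f])\,I_y\big]=0.
$$

Thus $E_p[f|y]\ge\underline{E}[f]$ for every $f(X_i)$, and Expression (4) follows by separation.

Part 3) *$K$ contains every product.* Take an extreme point $q_i$ of each $K_i$. The set $M=\{(p_1,\dots,p_n):p\in K\}$ is compact and convex, being a linear image of $K$. A linear function of a tuple $(r_1,\dots,r_n)$ of mass functions has the form $\sum_i E_{r_i}[f_i]$. By Expression (3), its minimum over $M$ is

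$$
\underline{E}\Big[\sum_i f_i\Big]=\sum_i\underline{E}[f_i]\le\sum_i E_{q_i}[f_i].
$$

By separation, $(q_1,\dots,q_n)\in M$. That is, some $p\in K$ has marginals $q_1,\dots,q_n$. For this $p$,

$$
q_i(X_i)=\sum_{y:\,p(y)>0}p(y)\,p(X_i|y).
$$

By Expression (4), this writes the extreme point $q_i$ as a mixture of points of $K_i$ with positive weights. All these points must equal $q_i$. Hence $p(x_i,y)=q_i(x_i)\,p(y)$, an identity that is trivial when $p(y)=0$. Summing out the variables after $X_i$ gives

$$
p(x_1,\dots,x_i)=q_i(x_i)\,p(x_1,\dots,x_{i-1})
$$

for each $i$, and therefore $\prod_i q_i=p\in K$.

Finally, by Minkowski's theorem, any product of points of $K_1,\dots,K_n$ expands into a mixture of products of extreme points. As $K$ is convex, it contains the strong extension. $\square$

Kuznetsov sets are factorizing, so Theorem 1 and Part 1 also give the two corollaries in [3]:

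**Corollary 1.** *For variables with finitely many values, a closed convex credal set that is factorizing, and in particular one that is Kuznetsov, is externally additive and contains the strong extension of its marginals.*

## 4. What the proof requires

Part 3 uses factorization only through Expressions (3) and (4). Nothing is lost in passing to these two properties, as the next result shows. The equivalence of (i) and (iii) is a version for $n$ variables of the characterization recorded in [7].

**Proposition 1.** *For a closed convex credal set $K$ over variables with finitely many values, the following are equivalent:*

*(i) $K$ is factorizing;*

*(ii) $K$ satisfies Expression (4) and is externally additive;*

*(iii) $K$ satisfies Expression (4) and contains the strong extension of its marginals.*

PROOF. Parts 1 and 2 above show that (i) implies (ii), and Part 3 shows that (ii) implies (iii).

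Assume (iii). For $p\in K$, any $f(X_i)$ and any non-negative $g(Y_i)$, Expression (4) yields

$$
\underline{E}[f]\,E_p[g]\le E_p[fg]\le\overline{E}[f]\,E_p[g].
$$

So $E_p[fg]=s\,E_p[g]$ for some $s\in\mathbb{E}[f]$. Now take $f_1,\dots,f_n$, at most one of which takes negative values. Remove the factors one at a time in this way, starting with the signed factor if there is one. This shows that $E_p[\prod_i f_i]$ lies in the right side of Expression (1). Conversely, each point of that interval equals $\prod_i E_{q_i}[f_i]$ for some $q_i\in K_i$, and is attained by $\prod_i q_i\in K$. $\square$

Part 1 involves only positive functions, whereas Part 2 uses the signed factor $f-\underline{E}[f]$. A remark after Theorem 1 in [3] suggests that factorization on positive functions is enough for the theorem. However, the identity for conditional lower expectations on which that proof relies is also derived with a signed factor. The next example shows that the hypothesis cannot be weakened to Expression (1) for non-negative functions alone.

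**Example 1.** We first note an inequality. For $a\ge2\alpha\ge0$ and $b\ge2\beta\ge0$, define

$$
B(u,v)=ab+b\alpha\cos u+a\beta\cos v+\alpha\beta\cos(u-v).
$$

Then

$$
(a-\alpha)(b-\beta)\le B(u,v)\le(a+\alpha)(b+\beta), \tag{5}
$$

with equality on the left at $u=v=\pi$ and on the right at $u=v=0$. The upper bound is immediate. For the lower bound,

$$
\begin{aligned}
B(u,v)-(a-\alpha)(b-\beta)&=b\alpha(1+\cos u)+a\beta(1+\cos v)-\alpha\beta\big(1-\cos(u-v)\big)\\
&\ge\alpha\beta\Big(|1+e^{\mathrm{i}u}|^2+|1+e^{\mathrm{i}v}|^2-\tfrac12|e^{\mathrm{i}u}-e^{\mathrm{i}v}|^2\Big)\ge0,
\end{aligned}
$$

where the last step uses $|z-w|^2\le2|z|^2+2|w|^2$.

Let $X$ and $Y$ take values in $T=\{0,2\pi/3,4\pi/3\}$. For all real $\theta,\phi$, put

$$
p_{\theta,\phi}(x,y)=\tfrac19\Big(1+\tfrac12\cos(x-\theta)+\tfrac12\cos(y-\phi)+\tfrac14\cos(x-\theta-y+\phi)\Big).
$$

These functions are positive, by Expression (5) with $a=b=1$ and $\alpha=\beta=1/2$. For every $c$ we have

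$$
\sum_{x\in T}\cos(x-c)=\sum_{x\in T}\cos(2x-c)=0. \tag{6}
$$

Hence $p_{\theta,\phi}$ is a mass function, with marginals $q_\theta$ and $q_\phi$, where $q_\theta(x)=\frac13\big(1+\frac12\cos(x-\theta)\big)$. Let $K$ be the convex hull of this compact family, so that $K$ is closed and convex.

Any functions $f(X)$ and $g(Y)$ can be written as

$$
f(x)=a+4\alpha\cos(x-\xi),\qquad g(y)=b+4\beta\cos(y-\eta),\qquad \alpha,\beta\ge0.
$$

Suppose both are non-negative. Some $x\in T$ has $\cos(x-\xi)\le-1/2$, so $a\ge2\alpha$; likewise $b\ge2\beta$. Expression (6) gives $\frac13\sum_x f(x)\cos(x-c)=2\alpha\cos(\xi-c)$, and similarly for $g$. It follows that

$$
E_{q_\theta}[f]=a+\alpha\cos(\xi-\theta),\qquad E_{q_\phi}[g]=b+\beta\cos(\eta-\phi),\qquad E_{p_{\theta,\phi}}[fg]=B(\xi-\theta,\eta-\phi).
$$

By Expression (5),

$$
\mathbb{E}[fg]=[a-\alpha,a+\alpha]\boxtimes[b-\beta,b+\beta]=\mathbb{E}[f]\boxtimes\mathbb{E}[g].
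$$

Thus $K$ satisfies Expression (1) for all non-negative functions.

Now consider $\cos(X+Y)$. By Expression (6) and the identity $2\cos(x+y)\cos(x-y-c)=\cos(2x-c)+\cos(2y+c)$, its expectation is zero under every $p_{\theta,\phi}$, hence throughout $K$. But $E_{q_0}[\cos X]=1/4$ and $E_{q_0}[\sin X]=0$, so its expectation under $q_0(X)\,q_0(Y)$ is $1/16$. This product belongs to the strong extension and not to $K$. $\square$

## 5. Conclusion

For closed convex credal sets on finite spaces, the theorem of Cozman and de Campos follows from two elementary consequences of factorization (Section 3). External additivity allows any choice of marginals to be realized within the credal set, and the constraint on conditional distributions makes the realization a product when the marginals are extreme. Together these two properties characterize factorization, and the product rule for non-negative functions alone does not yield the theorem (Section 4).

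## References

[1] H. Barnum, J. Barrett, M. Leifer, and A. Wilce. Cloning and broadcasting in generic probabilistic models. arXiv:quant-ph/0611295, 2006.

[2] I. Couso, S. Moral, and P. Walley. A survey of concepts of independence for imprecise probabilities. *Risk, Decision and Policy*, 5:165–181, 2000.

[3] F. G. Cozman and C. P. de Campos. Kuznetsov independence for interval-valued expectations and sets of probability distributions: Properties and algorithms. *International Journal of Approximate Reasoning*, 55(2):666–682, 2014. We refer to the preprint dated August 30, 2013.

[4] G. de Cooman, E. Miranda, and M. Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.

[5] V. P. Kuznetsov. *Interval Statistical Methods* (in Russian). Radio i Svyaz, 1991.

[6] E. Miranda and M. Zaffalon. Independent products in infinite spaces. *Journal of Mathematical Analysis and Applications*, 425:460–488, 2015.

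[7] I. Montes, E. Miranda, R. Pelessoni, and P. Vicig. Sklar's theorem in an imprecise setting. *Fuzzy Sets and Systems*, 278:48–66, 2015.

[8] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[9] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
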